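# A Note on the Risk of Backfitting under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia (2009, *Bernoulli*) showed that backfitting with two Nadaraya–Watson smoothers converges under conditions on the marginal distributions of the predictors alone. We ask whether the limit then estimates the regression function. Suppose that the components are Lipschitz, the marginal densities are bounded away from zero, and the bandwidth is $h\propto n^{-\delta}$ with $0<\delta<1/3$. If the marginal densities are Lipschitz, or merely of bounded variation, the fitted values are consistent for every joint distribution, and the worst mean squared error has exact order $h$. If they are only Hölder of order $\beta<1$, the logarithm of the worst mean squared error has exact order $h^{\beta-1}$. There is also a fixed positive joint density for which the algorithm converges while the risk of its limit grows faster than every power of $n$.

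## 1. Introduction

The backfitting algorithm of Buja, Hastie and Tibshirani (1989, BHT below) is the standard way to fit the additive model

$$Y=\alpha+m_1(U)+m_2(V)+\varepsilon,\qquad E(\varepsilon\mid U,V)=0. \tag{1}$$

It is well understood for projections and other symmetric shrinking smoothers (BHT; Härdle and Hall, 1993). Kernel smoothers are not symmetric, and all analyses of their backfitting error known to us restrict the dependence between the predictors. Let $f$ be the joint density and $f_1,f_2$ the marginal densities. Opsomer and Ruppert (1997) assumed

$$\sup_{u,v}\left|\frac{f(u,v)}{f_1(u)f_2(v)}-1\right|<1.$$

The later results of Opsomer (2000) and Lee, Mammen and Park (2010) also need a regular joint density. Mammen, Linton and Nielsen (1999) changed the estimator and assumed $\iint f^2/(f_1f_2)<\infty$. Jiang, Fan and Fan (2010) noted that the asymptotics of backfitting are unknown for highly correlated predictors, and proposed another method for that case.

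Xia (2009) found that *convergence of the algorithm* needs no such restriction. Nadaraya–Watson smoothers are Markov matrices, and it is enough that $f_1,f_2$ be bounded away from zero on compact intervals and that $nh/\log n\to\infty$. The joint distribution is arbitrary. This raises a question that seems not to have been studied: **is the limit a consistent estimator in the same generality?**

We show that it is not, and that consistency is restored, still with no condition on the dependence, if the marginal densities have bounded variation. For bandwidths $h\propto n^{-\delta}$ with $\delta<1/3$, we find the order of the worst risk in the Lipschitz case and of its logarithm in the Hölder case.

The failure comes from a known mechanism. Alternating two motions without net drift can produce a drift, as in the flashing ratchet and Parrondo's paradox (Ajdari and Prost, 1992; Harmer and Abbott, 1999; Ethier and Lee, 2018). Saloff-Coste and Zúñiga (2010, Section 4.2) gave a related example of instability for two alternating reversible chains. We show that this mechanism occurs in kernel regression, and that the variation of the marginal densities bounds its effect however the predictors are coupled.

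## 2. Main results

Let $(Y_i,U_i,V_i)$, $i=1,\dots,n$, be independent observations from (1), with $U,V\in[0,1]$ and $\operatorname{Var}(\varepsilon\mid U,V)=\sigma^2\in(0,\infty)$. Write $X_{1i}=U_i$, $X_{2i}=V_i$ and $j'=3-j$. The kernel $K$ is a bounded symmetric probability density that is nonincreasing on $[0,\infty)$, positive on $(-1,1)$ and zero outside $[-1,1]$. For a bandwidth $h<1$, put $K_h=K(\cdot/h)/h$ and

$$D_j(i)=\sum_{l=1}^nK\Big(\frac{X_{ji}-X_{jl}}h\Big),\qquad S_j(i,l)=\frac{K\{(X_{ji}-X_{jl})/h\}}{D_j(i)}.$$

Let $J=I-\mathbf 1\mathbf 1^\top/n$ and $S_j^*=JS_j$. Backfitting iterates the equations

$$\hat{\mathbf m}_j=S_j^*(\mathbf Y-\hat{\mathbf m}_{j'}),\qquad j=1,2. \tag{2}$$

We have $S_1^*S_2^*=JS_1S_2$, and $S_1S_2$ is stochastic with positive diagonal. By the Perron–Frobenius theorem, the iteration converges to the unique solution of (2) whenever $S_1S_2$ is irreducible.

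The separate components need not be identifiable, so we study the fitted values $\hat\mu=\bar Y\mathbf 1+\hat{\mathbf m}_1+\hat{\mathbf m}_2=H\mathbf Y$. With $\mu_i=\alpha+m_1(U_i)+m_2(V_i)$, their risk given the design is

$$R_n=n^{-1}E\{\|\hat\mu-\mu\|^2\mid U_1,V_1,\dots,U_n,V_n\}.$$

Put $N=nh$ and divide $[0,1]$ into $M=\lceil4/h\rceil$ equal intervals. The *cell* $B_{ja}$ is the set of $i$ with $X_{ji}$ in the $a$th interval. We use the condition

$$N/\Gamma\le|B_{ja}|\le\Gamma N\qquad\text{for all }j,a. \tag{3}$$

The variation of the two kernel density estimates is measured by

$$W=\sum_{j=1}^2\sum_{a=1}^M\eta_{ja},\qquad \eta_{ja}=\max\Big\{\frac{|D_j(i)-D_j(l)|}N:\ i\in B_{ja},\ l\in B_{jb},\ |a-b|\le5\Big\}.$$

**Theorem 1.** *Suppose that (3) holds and that $m_1,m_2$ are Lipschitz with constant $A$. There is a constant $C$, depending only on $K$ and $\Gamma$, such that $S_1^*S_2^*$ has spectral radius at most $1-e^{-C(1+W)}h^2$ and*

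$$R_n\le e^{C(1+W)}\Big(A^2h+\frac{\sigma^2}{nh}\Big).$$

**Remark 1.** Like Xia's conditions, (3) and $W$ involve only the two sets of order statistics. The bound holds for all $n!$ ways of pairing the $U$'s with the $V$'s.

**Corollary 1.** *Suppose that $f_1,f_2$ are bounded away from zero and of bounded variation on $[0,1]$, and that $m_1,m_2$ are Lipschitz. If $h\to0$ and $nh^3\to\infty$, then $P(R_n\le Ch)\to1$ for some constant $C$, uniformly over all joint distributions with these marginals.*

Both the exponential factor and the term $h$ in Theorem 1 are needed. Fix $A\ge2$ and $\sigma^2$. For $0<\beta\le1$, let $\mathcal M_\beta$ be the class of models (1) in which

$$A^{-1}\le f_j\le A,\qquad |f_j(u)-f_j(v)|\le A|u-v|^\beta,\qquad |m_j(u)-m_j(v)|\le A|u-v|.$$

**Theorem 2.** *Let $h\propto n^{-\delta}$ with $0<\delta<1/3$. For each $\beta$ there are constants $0<c<C$ such that each inequality below holds with probability tending to one.*

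*(i) For every sequence of models in $\mathcal M_1$, $R_n\le Ch$. For some sequence with uniform marginals, $R_n\ge ch$.*

*(ii) Let $\beta<1$. For every sequence of models in $\mathcal M_\beta$, $R_n\le\exp(Ch^{\beta-1})$. For some sequence, $R_n\ge\exp(ch^{\beta-1})$.*

The explosion does not require a design that changes with $n$, or an unidentifiable model.

**Theorem 3.** *For each $\beta\in(0,1)$ there is a joint density, positive on $(0,1)^2$, whose marginals are Hölder of order $\beta$ and bounded away from zero, with the following property. For all $m_1,m_2$ and all $h\propto n^{-\delta}$ with $0<\delta<1/3$, there is $c>0$ such that, with probability tending to one, the algorithm converges and*

$$R_n\ge\exp\{ch^{\beta-1}/\log^2n\}.$$

*There is also such a density whose marginals have modulus of continuity $O\{t\log^4(1/t)\}$, with the lower bound replaced by $\exp(c\log^2n)$.*

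**Remark 2.** These results include the usual bandwidth $h\propto n^{-1/5}$. The fault lies with the estimator. Least squares on additive functions that are constant on cells is a projection of rank at most $2M$, so its risk is $O\{h^2+1/(nh)\}$ on every design.

**Remark 3.** Xia's proof passes from the spectral radii of $S_1^*$ and $S_2^*$ to that of their product. This step is not valid for general matrices, although its conclusion is correct here, by the argument after (2). Our examples show how differently the product can behave. On centred vectors, each $(I-S_j^*)^{-1}$ has norm $O(h^{-2})$, while the norm of $(I-S_1^*S_2^*)^{-1}$ exceeds every power of $n$.

This note treats the exact solution of (2) for two predictors. We make no claim about early stopping, local polynomial smoothers, or the worst risk when $\delta\ge1/3$.

## 3. Proofs

The upper bounds use the stationary distribution and the Dirichlet form of the chain that alternates $S_1$ and $S_2$. General perturbation bounds for stationary distributions (O'Cinneide, 1993) lose a factor for each of the $n$ states. To lose only a factor for each cell, we use level sets, as is done for elliptic equations with drift (see, e.g., Gilbarg and Trudinger, 1983, Chapter 8). The lower bounds use explicit designs.

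Products of vectors are entrywise, and $\operatorname{osc}(v)=\max v-\min v$. Until the end of the proof of Theorem 1, constants depend only on $K$ and $\Gamma$. We write $a\lesssim b$ for $a\le e^{C(1+W)}b$.

Assume (3), so that $D_j(i)\asymp N$. For $i\in B_{ja}$ and $l\in B_{jb}$,

$$\frac cN1_{\{|a-b|\le1\}}\le S_j(i,l)\le\frac CN1_{\{|a-b|\le5\}},\qquad |S_j(i,l)-S_j(l,i)|\le\frac{C\eta_{ja}}N. \tag{4}$$

Hence $S_1S_2$ is irreducible, and there are positive vectors $w_1,w_2$, each with mean one, such that $w_{j'}=S_j^\top w_j$. Let $B_{ja}^+$ be the union of $B_{ja}$ and its neighbouring cells. For a pair $x=(x_1,x_2)$ of vectors in $\mathbb R^n$, put

$$Q(x)=\sum_{j=1}^2\sum_{i,l}S_j(i,l)\{x_j(i)-x_{j'}(l)\}^2.$$

**Lemma 1.** *We have $e^{-CW}\le w_j(i)\le e^{CW}$ for all $i,j$, and $Q(w)\lesssim N$.*

**Proof.** For $t>0$ let $\chi_j(i)=1_{\{w_j(i)>t\}}$ and

$$\Delta(t)=\sum_j\sum_{i,l}S_j(i,l)\{w_j(i)/t-1\}\{\chi_j(i)-\chi_{j'}(l)\}.$$

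Every summand is nonnegative. Since $w_{j'}=S_j^\top w_j$, the terms containing $w$ cancel in the sum over $j$. Since the rows of $S_j$ sum to one,

$$\begin{aligned}\Delta(t)&=\sum_j\sum_{i,l}S_j(i,l)\{\chi_{j'}(l)-\chi_{j'}(i)\}\\&=\frac12\sum_j\sum_{i,l}\{S_j(i,l)-S_j(l,i)\}\{\chi_{j'}(l)-\chi_{j'}(i)\}.\end{aligned}$$

Let $p_{ja}$ be the smaller of the numbers of zeros and ones of $\chi_{j'}$ on $B_{ja}^+$. The values of $\chi_{j'}$ at independent uniform points of $B_{ja}$ and $B_{jb}$ differ with probability at most $Cp_{ja}/N$ if $|a-b|\le1$. For $|a-b|\le5$, apply the triangle inequality through the intermediate cells. With $\eta'_{ja}=\sum_{|b-a|\le5}\eta_{jb}$, it follows from (4) that

$$\Delta(t)\le C_1\sum_{j,a}\eta'_{ja}p_{ja}\le CNW. \tag{5}$$

We need two lower bounds for $\Delta(t)$. Let $\bar w_{ja}$ be the mean of $w_j$ on $B_{ja}$. For each $i\in B_{ja}$, at least $p_{ja}$ indices $l\in B_{ja}^+$ have $\chi_{j'}(l)\ne\chi_j(i)$. Therefore

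$$\Delta(t)\ge c_1\sum_{j,a}p_{ja}\,|\bar w_{ja}/t-1|. \tag{6}$$

For the second bound, note that (4) gives

$$c_2\bar w_{ja}\le w_{j'}(l)\le C_2\max_{|b-a|\le6}\bar w_{jb},\qquad l\in B_{ja}^+. \tag{7}$$

Let $\Lambda\ge\max(2,C_2,2/c_2)$ be a constant to be chosen. Let $\mathcal Z$ be the set of pairs $(j,l)$ with $w_j(l)\le2t/\Lambda$ and $w_{j'}(l)\ge c_2\Lambda t$.

Take $(j,l)\in\mathcal Z$, and let $B$ be the cell of predictor $j'$ that contains $l$. By (7), the mean of $w_{j'}$ on $B$ is at most $t$, so

$$\sum_{i\in B}\{1-w_{j'}(i)/t\}_+\ \ge\ \sum_{i\in B}\{w_{j'}(i)/t-1\}_+.$$

For every $k\in B$, the sum $\sum_{i\in B}\{w_{j'}(i)/t-1\}\{\chi_{j'}(i)-\chi_j(k)\}$ equals one of these two sides. Thus the entries of $S_{j'}$ in $B\times B$ contribute to $\Delta(t)$ at least a constant times the right side. Each $l\in B$ with $(j,l)\in\mathcal Z$ adds at least $c_2\Lambda/2$ to that side. Summing over cells gives

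$$\Delta(t)\ge c_3\Lambda|\mathcal Z|, \tag{8}$$

where $c_3$ does not depend on $\Lambda$.

Call a cell $(j,a)$ *rough* if $\eta'_{ja}>c_1/(8C_1)$. There are at most $CW$ rough cells. Call $t$ *exceptional* if either

- $|\bar w_{ja}/t-1|\le(4C_1/c_1)\eta'_{ja}$ for some cell that is not rough, or
- $\Lambda^{-1}\le\bar w_{jb}/t\le\Lambda$ for some rough $(j,a)$ and some $b$ with $|b-a|\le6$.

The bound in the first case is at most $1/2$. So, for fixed $\Lambda$, the exceptional set has measure at most $CW$ under $dt/t$.

Suppose that $t$ is not exceptional. By (6), the cells that are not rough contribute at most $\Delta(t)/4$ to the middle expression in (5).

Now take a rough cell with $p_{ja}>0$. By (7), the means $\bar w_{jb}$ with $|b-a|\le6$ are neither all above $\Lambda t$ nor all below $t/\Lambda$. Two adjacent ones therefore satisfy $\bar w_{jb}<t/\Lambda$ and $\bar w_{jb'}>\Lambda t$. By Markov's inequality and (7), $(j,l)\in\mathcal Z$ for at least half of the $l\in B_{jb}$.

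Each $(j,b)$ arises from at most 13 rough cells, and each rough cell contributes at most $CN$ to (5). So the rough cells contribute at most $C|\mathcal Z|$ in total. By (8), this is at most $\Delta(t)/4$ once $\Lambda$ is large enough. Hence $\Delta(t)\le\Delta(t)/2$, that is, $\Delta(t)=0$.

If $\Delta(t)=0$ and $t$ is not an entry of $w_1$ or $w_2$, then $\chi_j(i)=\chi_{j'}(l)$ whenever $S_j(i,l)>0$. This forces $\chi_1=\chi_2$ to be constant. Thus almost every $t$ between the smallest and largest entries of $w$ is exceptional, and $\log(\max w/\min w)\le CW$. The first assertion follows because $w_j$ has mean one.

Finally, $\Delta(t)=0$ for $t\ge e^{CW}$, and termwise integration gives $Q(w)=2\int_0^\infty t\Delta(t)\,dt$. By (5), $Q(w)\lesssim N$. $\square$

For a pair $x$, let $\bar x_j$ be the vector obtained by averaging $x_j$ over each cell $B_{ja}$. Define

$$\mathcal X=\{y:w_1^\top y_1=w_2^\top y_2=0\},\qquad \mathcal B=\{y\in\mathcal X:Q(y)\le1\}.$$

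The form $Q$ is positive definite on $\mathcal X$. For a single vector $v$, put

$$\mathcal E_j(v)=N^{-1}\sum_a\sum_{i,l\in B_{ja}^+}(v_i-v_l)^2.$$

**Lemma 2.** *(a) Each of the quantities*

$$\|x_1-x_2\|^2,\qquad\|x_j-\bar x_j\|^2,\qquad\frac NM\operatorname{osc}(\bar x_j)^2,$$

$$\sum_{i,l}S_j(i,l)\{\bar x_j(i)-\bar x_j(l)\}^2,\qquad\sum_{i,l}S_j(i,l)\{x_j(i)-x_j(l)\}^2$$

*is at most $CQ(x)$. Moreover, $\|Jv\|^2\le Ch^{-2}\mathcal E_j(v)$.*

*(b) For $y\in\mathcal B$, we have $\|\bar y_j\|_\infty\lesssim(M/N)^{1/2}$ and $\|y_j\|\lesssim h^{-1}$.*

*(c) If $x_j-S_jx_{j'}-F_j$ is a constant vector for $j=1,2$, then*

$$\|J(x_1-x_2)\|\lesssim\sup_{y\in\mathcal B}\sum_j(w_jy_j)^\top F_j\lesssim h^{-1}(\|F_1\|+\|F_2\|).$$

**Proof.** (a) Let $B,B'$ be equal or adjacent cells of predictor $j$. By (4), the pairs in $B\times B'$ contribute to $Q(x)$ at least

$$cN\big\{\operatorname{Var}_B(x_j)+\operatorname{Var}_{B'}(x_{j'})+(\operatorname{mean}_Bx_j-\operatorname{mean}_{B'}x_{j'})^2\big\}.$$

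Taking $B=B'$ bounds the first two quantities. Using adjacent cells as well, we see that the squared differences of consecutive cell means of $x_j$ sum to at most $CQ(x)/N$. The Cauchy–Schwarz inequality and (4) then bound the third and fourth quantities. The fifth is bounded by the second and fourth, since $S_j$ has bounded column sums.

The same calculation for one vector gives $\|v-\bar v\|^2+(N/M)\operatorname{osc}(\bar v)^2\le C\mathcal E_j(v)$. The last assertion follows because $nM/N\asymp h^{-2}$.

(b) The weighted mean $n^{-1}w_j^\top\bar y_j=n^{-1}w_j^\top(\bar y_j-y_j)$ has absolute value $\lesssim n^{-1/2}$. Now use (a).

(c) Adding constants to $x_1$ and $x_2$ changes neither the hypothesis nor the conclusion, so assume $x\in\mathcal X$. By Lemma 1 and stationarity,

$$\begin{aligned}Q(x)&\lesssim\sum_j\sum_{i,l}w_j(i)S_j(i,l)\{x_j(i)-x_{j'}(l)\}^2\\&=2\sum_j(w_jx_j)^\top(x_j-S_jx_{j'})=2\sum_j(w_jx_j)^\top F_j.\end{aligned}$$

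Divide by $Q(x)^{1/2}$ and apply (a) and (b). $\square$

**Proof of Theorem 1.** Write $\|v\|_{w_j}^2=\sum_iw_j(i)v_i^2$. If $w_1^\top v=0$, then (4) and Lemmas 1 and 2(a) give

$$\|v\|_{w_1}^2-\|S_2v\|_{w_2}^2=\frac12\sum_{i,k,l}w_2(i)S_2(i,k)S_2(i,l)(v_k-v_l)^2\gtrsim\mathcal E_2(v)\gtrsim h^2\|v\|_{w_1}^2.$$

By Jensen's inequality, $\|S_1S_2v\|_{w_1}\le\|S_2v\|_{w_2}$. The space $\{w_1^\top v=0\}$ is invariant under $S_1S_2$ and complementary to the constants. This proves the bound on the spectral radius.

Let $\mathbf m_j=(m_j(X_{ji}))_i$, $x_1=\hat{\mathbf m}_1-\mathbf m_1$ and $x_2=\mathbf m_2-\hat{\mathbf m}_2$. Then $\hat\mu-\mu=J(x_1-x_2)+\bar\varepsilon\mathbf 1$, and Lemma 2(c) applies with

$$F_1=(S_1-I)\mathbf m_1+S_1\varepsilon,\qquad F_2=-(S_2-I)\mathbf m_2-S_2\varepsilon, \tag{9}$$

where $\varepsilon$ now denotes the error vector. We treat its two parts separately.

*Bias.* Let $y\in\mathcal B$. Since $\|(S_j-I)\mathbf m_j\|_\infty\le Ah$,

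$$|\{w_j(y_j-\bar y_j)\}^\top(S_j-I)\mathbf m_j|\lesssim Ah\sqrt n.$$

Put $z=w_j\bar y_j/D_j$. The symmetry of $D_j(i)S_j(i,l)$ gives

$$(w_j\bar y_j)^\top(S_j-I)\mathbf m_j=\frac12\sum_{i,l}D_j(i)S_j(i,l)(z_i-z_l)\{\mathbf m_j(l)-\mathbf m_j(i)\}.$$

If $i\in B_{ja}$ and $S_j(i,l)>0$, then

$$N|z_i-z_l|\lesssim|\bar y_j(i)-\bar y_j(l)|+\|\bar y_j\|_\infty\{|w_j(i)-w_j(l)|+\eta_{ja}\}.$$

Apply the Cauchy–Schwarz inequality, Lemma 2 and $Q(w)\lesssim N$. We obtain

$$|(w_jy_j)^\top(S_j-I)\mathbf m_j|\lesssim Ah\big\{\sqrt n+\sqrt{M/N}\,(\sqrt{nN}+NW)\big\}\lesssim A\sqrt{nh}.$$

The contribution to $R_n$ is therefore $\lesssim A^2h$.

*Variance.* The noise part of $\sum_j(w_jy_j)^\top F_j$ is $\varepsilon^\top\Psi y$, where

$$\Psi y=S_1^\top(w_1y_1)-S_2^\top(w_2y_2).$$

Give $\mathcal X$ the Euclidean norm $Q^{1/2}$. Conditionally on the design,

$$E\sup_{y\in\mathcal B}(\varepsilon^\top\Psi y)^2=\sigma^2\|\Psi\|_{\rm HS}^2,$$

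where HS denotes the Hilbert–Schmidt norm. Write $\Psi=\Psi_1+\Psi_2+\Psi_3$, with

$$\begin{aligned}
\Psi_1y&=S_1^\top\{w_1(y_1-\bar y_1)\}-S_2^\top\{w_2(y_2-\bar y_2)\},\\
\Psi_2y&=\{S_1^\top(w_1\bar y_1)-w_2\bar y_1\}-\{S_2^\top(w_2\bar y_2)-w_1\bar y_2\}+w_2(\bar y_1-\bar y_2),\\
\Psi_3y&=(w_2-w_1)\bar y_2.
\end{aligned}$$

By (4), $\|S_j\|_{\rm HS}^2\le C/h$. Hence $\|\Psi_1\|_{\rm HS}^2\lesssim1/h$ by Lemma 2(a).

The $l$th entry of $S_j^\top(w_j\bar y_j)-w_{j'}\bar y_j$ is $\sum_iw_j(i)S_j(i,l)\{\bar y_j(i)-\bar y_j(l)\}$. By the Cauchy–Schwarz inequality and Lemma 2(a), $\Psi_2$ has operator norm $\lesssim1$. Its rank is at most $2M$, so $\|\Psi_2\|_{\rm HS}^2\lesssim1/h$.

Finally,

$$\|\Psi_3\|_{\rm HS}^2=\sum_l\{w_2(l)-w_1(l)\}^2\sup_{y\in\mathcal B}\bar y_2(l)^2\lesssim Q(w)\,M/N\lesssim1/h.$$

The contribution of the noise to $R_n$, including $\bar\varepsilon$, is thus $\lesssim\sigma^2/(nh)$. $\square$

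**Proof of Corollary 1 and of the upper bounds in Theorem 2.** The cell counts are binomial with means of order $N$. By Chernoff's inequality, (3) holds for a suitable fixed $\Gamma$ with probability at least $1-4Me^{-cN}\to1$.

Let $\hat f_j(u)=n^{-1}\sum_lK_h(u-X_{jl})$, so that $D_j(i)/N=\hat f_j(X_{ji})$. Then $\eta_{ja}$ is at most the oscillation of $\hat f_j$ on the union $T_a$ of the intervals numbered $a-5,\dots,a+5$.

Extend $f_j$ by zero, so that $E\hat f_j=K_h*f_j$. The oscillations of this function on the sets $T_a$ sum to at most $11\operatorname{TV}(f_j)$, where TV is total variation on $\mathbb R$. In $\mathcal M_\beta$, each oscillation is $O(h^\beta)$, apart from a bounded number near the endpoints, which are $O(1)$. Their sum is then $O(h^{\beta-1})$.

The kernel is a mixture of indicators of intervals, with total weight $K(0)$. So $N\sup_{T_a}|\hat f_j-E\hat f_j|$ is at most $K(0)$ times the largest deviation of a count from its mean over subintervals of a fixed interval of length $5h$. This deviation has expectation $O(\sqrt N)$. To see this, condition on the total count in that interval, which has variance $O(N)$, and apply the Dvoretzky–Kiefer–Wolfowitz inequality.

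Random fluctuations therefore add to $W$ a term with expectation $O(M/\sqrt N)=O\{(nh^3)^{-1/2}\}\to0$. With probability tending to one, $W\le C$ in Corollary 1 and $W\le Ch^{\beta-1}$ in $\mathcal M_\beta$. All these estimates involve only the marginals. Now apply Theorem 1, noting that $1/(nh)=o(h)$. $\square$

**Proof of the lower bound in Theorem 2(i).** For uniform marginals, the population smoother is

$$\mathcal Sg(u)=\frac1{q(u)}\int_0^1K_h(u-v)g(v)\,dv,\qquad q(u)=\int_0^1K_h(u-v)\,dv.$$

Put $\lambda=h^{3/2}$, $\kappa_1=\int_0^1tK(t)\,dt$ and $\kappa_2=\int_{-1}^1t^2K(t)\,dt$.

*The design.* Take an even integer $L\asymp h^{-1/2}$ and equally spaced points $4h=z_0<\dots<z_L=1/2$. Let

$$E_1=[0,h)\cup\bigcup_{k\text{ odd}}[z_k-h,z_k+h),\qquad E_0=[h,z_0)\cup\bigcup_{k\text{ even}}[z_k-h,z_k+h).$$

Cut $[1/2+h,1]$ into intervals of lengths between $2h$ and $4h$, with left endpoints $t_1<t_2<\cdots$. These intervals, together with $E_0$ and $E_1$, are the *classes*.

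Let $U$ be uniform. If $U$ lies in a class, draw $V$ uniformly from that class. Otherwise set $V=U$. The pair $(U,V)$ is exchangeable, so $V$ is uniform too.

*An auxiliary function.* We construct $g$ such that $e=\mathcal Sg-g-\lambda$ vanishes outside the classes and has integral zero on each class. This gives

$$E\{e(V)\mid U\}=E\{e(U)\mid V\}=0. \tag{10}$$

Let $g=-b$ on $[0,h)$, and let $g=0$ on $[h,z_0]$ and on $[1/2,t_1)$. On $[z_{k-1},z_k]$ put

$$g(u)=\gamma\psi(u)+\frac{\lambda(u-z_{k-1})(u-z_k)}{\kappa_2h^2}.$$

Here $\psi$ is continuous, $\psi(z_0)=0$, and its slopes on these intervals are alternately $+1$ and $-1$. The numbers $b$ and $\gamma$ are chosen below. The quadratic term has bounded slope, and it makes $e=0$ outside the classes.

On $[1/2,1]$, let $g$ be the step function with jump $b_r=-\lambda(1-t_r)/(\kappa_1h)$ at $t_r$. This jump contributes to $\mathcal Sg-g$ a function supported on $[t_r-h,t_r+h]$. Its integral is $\kappa_1hb_r$ to the left of $t_r$ and $-\kappa_1hb_r$ to the right. Hence $e$ has integral zero on each class in $[t_1,1]$.

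By symmetry of $K$, $\int q(\mathcal Sg-g)=0$. Also $q=1$ on $[h,1-h]$, and $\mathcal Sg=g$ on $[1-h,1]$. Therefore

$$\int_0^1(\mathcal Sg-g)=\int_0^h(1-q)(\mathcal Sg-g)=\kappa_3hb,$$

where $\kappa_3>0$ depends only on $K$. Take $b=\lambda/(\kappa_3h)$, so that $\int_0^1e=0$.

Each of the $L/2$ peaks of $\psi$ contributes $-\gamma\kappa_2h^2$ to $\int_{E_1}e$. The remaining terms do not involve $\gamma$ and are $O(hb+Lh^2+\lambda)=O(\lambda)$. Since $Lh^2\asymp\lambda$, some $\gamma=O(1)$ makes $\int_{E_1}e=0$. Then $\int_{E_0}e=0$ as well, and (10) follows.

All jumps of $g$ are $O(h^{1/2})$. At least $c/h$ of the $b_r$ have exactly this order, and their contributions have disjoint supports. Thus

$$|g(u)-g(v)|\le Ch^{1/2}\ \text{ for }|u-v|\le h,\qquad\|e\|_\infty\le Ch^{1/2},\qquad\int e^2\ge ch. \tag{11}$$

*The model.* Let $\phi$ equal $-b$ on $E_1$, zero on $E_0$ and $g$ on $[t_1,1]$, and interpolate linearly across the gaps. Then $\phi(U)=\phi(V)$ almost surely. The gaps have length of order $h^{1/2}$, so $m=g-\phi$ is Lipschitz with a bounded constant. Take $m_1=m$ and $m_2=-m$. Multiplying these by a fixed small constant puts the model in $\mathcal M_1$ and only rescales the bias.

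The conditional bias is $J(x_1-x_2)$, where $x$ satisfies the hypothesis of Lemma 2(c) with (9) and $\varepsilon=0$. Put $\tilde x_j(i)=(\phi+e)(X_{ji})$. Substitution shows that $x-\tilde x$ satisfies the same hypothesis with

$$\tilde F_j(i)=\sum_lS_j(i,l)\{g(X_{jl})+e(X_{j'l})-\mathcal Sg(X_{ji})\}.$$

Multiply by $D_j(i)$ and condition on observation $i$. By (10) and (11), the terms with $l\ne i$ are independent and centred, with total variance $O(Nh)$. The term $l=i$ is $O(h^{1/2})$. Since $D_j(i)\ge cN$ under (3), we get $n^{-1}\|\tilde F_j\|^2=O_p(h/N)$.

As $W\le C$ with probability tending to one, Lemma 2(c) gives

$$n^{-1}\|J(x_1-x_2)-J(\tilde x_1-\tilde x_2)\|^2=O_p\{h/(nh^3)\}=o_p(h).$$

The entries $e(U_i)-e(V_i)$ of $\tilde x_1-\tilde x_2$ are independent, centred and $O(h^{1/2})$, with variance $2\int e^2\ge ch$. By Chebyshev's inequality, their empirical variance is at least $ch/2$ with probability tending to one. The lower bound follows. $\square$

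The remaining lower bounds use the following design. Let $\tau$ have period one, with $\tau(t)=t$ on $[-1/4,1/4]$ and $\tau(t)=1/2-t$ on $[1/4,3/4]$. Divide an interval $\mathcal I=[z-L\ell,z+L\ell]\subset[0,1]$ into $2L$ *blocks* of length $\ell$. For $0<\theta\le1$, put

$$f_*(u)=1+\theta\,\tau(|u-z|/\ell),\qquad u\in\mathcal I.$$

This function has integral $\ell$ on each block and equals one at the block endpoints. We say that the law of $(U,V)$ contains a *ratchet* with parameters $(\ell,L,\theta)$ if:

- $U$ and $V$ lie on the same side of $z$ almost surely;
- on $\{u\in\mathcal I\text{ or }v\in\mathcal I\}$, the law has density $\omega f_*(u)f_*(v)/\ell$ when $u,v$ lie in the same block, and zero otherwise, for a constant $\omega\in[1/2,1]$.

**Lemma 3.** *Let $h\propto n^{-\delta}$ with $0<\delta<1/3$, and let the marginal densities lie between fixed positive constants. Suppose that the law, which may depend on $n$, contains a ratchet with*

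$$8h\le\ell\le16h,\qquad\theta^2N/\log n\to\infty,\qquad\theta L/\log n\to\infty.$$

*Then, with probability tending to one, the algorithm converges and $R_n\ge e^{c\theta L}$.*

**Proof.** As before, (3) holds with probability tending to one, and it implies convergence.

*The drift.* Number the blocks to the right of $z$ by $1,\dots,L$, and let $k(u)$ be the number of the block containing $u$. Both predictors of an observation in these blocks have the same number, denoted by $k_i$. On blocks $2,\dots,L-1$, define

$$d(u)=\frac{\int K_h(u-v)f_*(v)\{k(v)-k(u)\}\,dv}{\int K_h(u-v)f_*(v)\,dv}.$$

Within distance $2h$ of an endpoint $t$ of one of these blocks, $f_*(u)=1+\theta(u-t)/\ell$. So the denominator equals $f_*(u)$ whenever the numerator is nonzero. Furthermore,

$$\iint_{u<t<v}K_h(u-v)f_*(v)\,du\,dv=\kappa_1h+\frac{\kappa_2\theta h^2}{4\ell},$$

$$\iint_{v<t<u}K_h(u-v)f_*(v)\,du\,dv=\kappa_1h-\frac{\kappa_2\theta h^2}{4\ell}.$$

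Hence the mean of $d$ on each of these blocks, under the density $f_*/\ell$, is

$$\bar d=\frac{\kappa_2\theta h^2}{2\ell^2}\ge c\theta.$$

The predictors are independent given the block. Therefore $E\{d(V)\mid U\}=E\{d(U)\mid V\}=\bar d$ on these blocks.

Let $d_j(l)=\sum_rS_j(l,r)(k_r-k_l)$ and $\zeta=(\log n/N)^{1/2}=o(\theta)$. Condition on observation $l$ and apply Bernstein's inequality to the numerator and denominator of $d_j(l)$. A union bound shows that, with probability tending to one,

$$|d_j(l)-d(X_{jl})|\le C\zeta\qquad\text{whenever }2\le k_l\le L-1.$$

Next condition on all values of predictor $j$ and apply Hoeffding's inequality, using $\sum_lS_j(i,l)^2\le C/N$. With probability tending to one,

$$\Big|\sum_lS_j(i,l)\,d(X_{j'l})-\bar d\Big|\le C\zeta\qquad\text{whenever }3\le k_i\le L-2.$$

Together these give

$$\sum_lS_j(i,l)\,d_{j'}(l)\ge\bar d/2,\qquad3\le k_i\le L-2,\quad j=1,2. \tag{12}$$

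The reflected inequality holds to the left of $z$. Fix a design that satisfies (3) and both inequalities.

*Slow crossing.* Let $\xi_t$ be the walk on $\{1,\dots,n\}$ that uses $S_1$ and $S_2$ alternately, with $S_{j_t}$ used at time $t$. Put

$$G_t=k_{\xi_t}+d_{j_t}(\xi_t).$$

While the walk is in blocks $3,\dots,L-2$, the increments of $G_t$ are at most 3 in absolute value. By (12), their conditional means are at least $\bar d/2$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the process $\exp(-c_0\theta G_t)$, stopped on leaving these blocks, is a supermartingale for a small constant $c_0>0$.

By optional stopping, a walk in block $L-2$ reaches block 2 before block $L-1$ with probability at most $e^{-c_0\theta(L-6)}$. A walk started in block $L$ must make such a passage before it crosses $z$. Take $T=\lfloor e^{c_0\theta L/2}\rfloor$ and sum over the possible starting times of the passage. The probability of crossing $z$ within $2T$ steps is then at most $1/4$ for large $n$. The same holds from the leftmost block.

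Let $P=S_1S_2$, $\chi(i)=1_{\{U_i>z\}}$ and $v=T^{-1}\sum_{t=0}^{T-1}P^t\chi$. We have shown that

$$\operatorname{osc}(v)\ge1/2,\qquad\|(I-P)v\|_\infty\le1/T. \tag{13}$$

*Large variance.* For any vector $x$, subtract a constant so that $D_j^\top x=0$. Then $\|x\|\le C\|Jx\|$, and Lemma 2(a) gives

$$\begin{aligned}cNh^2\|Jx\|^2&\le\frac12\sum_{i,l}D_j(i)S_j(i,l)(x_i-x_l)^2\\&=(D_jx)^\top J(I-S_j)x\le CN\|Jx\|\,\|J(I-S_j)x\|.\end{aligned}$$

Thus

$$\|(I-S_j^*)x\|\ge ch^2\|x\|\qquad\text{for all }x\perp\mathbf 1. \tag{14}$$

Eliminating $\hat{\mathbf m}_2$ from (2) shows that, on $\mathbf 1^\perp$,

$$I-H=(I-S_2^*)(I-S_1^*S_2^*)^{-1}(I-S_1^*).$$

Define $y\perp\mathbf 1$ by $(I-S_1^*)y=(I-S_1^*S_2^*)Jv=J(I-P)v$. By (13) and (14),

$$\|y\|\le Ch^{-2}\sqrt n/T,\qquad\|(I-H)y\|=\|(I-S_2^*)Jv\|\ge ch^2.$$

The operator norm of $H$ is therefore at least $ch^4T/\sqrt n-1$. The lemma follows, because $R_n\ge\sigma^2\|H\|^2/n$ and $\theta L/\log n\to\infty$. $\square$

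**Proof of the lower bound in Theorem 2(ii).** Take a single ratchet on $[0,1]$ with $\omega=1$, $L=\lfloor1/(16h)\rfloor$, $\ell=1/(2L)$ and $\theta=\ell^\beta$. Both marginal densities equal $f_*$, which lies in $[3/4,5/4]$ and satisfies

$$|f_*(u)-f_*(v)|\le\theta\min(|u-v|/\ell,1)\le|u-v|^\beta. \tag{15}$$

Here $\theta L\asymp h^{\beta-1}$ and $\theta^2N\asymp nh^{1+2\beta}$. Both grow as positive powers of $n$, so Lemma 3 applies. $\square$

**Proof of Theorem 3.** For integers $s\ge16$, put

$$\ell_s=2^{-s},\qquad L_s=\lfloor2^s/s^2\rfloor,\qquad\theta_s=\ell_s^\beta,\qquad a_s=\sum_{r\ge s}2L_r\ell_r\le\frac2{s-1}.$$

Let $P_0$ be the law with a ratchet $(\ell_s,L_s,\theta_s)$, with $\omega=1$, on each interval $[a_{s+1},a_s]$, and with its remaining mass uniform on $[a_{16},1]^2$. Its common marginal density is at least $3/4$ and equals one at every $a_s$. By (15), this density is Hölder of order $\beta$ on $[0,1]$.

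Let $P_1$ have density proportional to $\exp(-u^{-2}-v^{-2})$ on $(0,1]^2$. The required law is $(P_0+P_1)/2$. Its joint density is positive, and its marginals have the stated properties.

Given $n$, choose $s$ with $8h\le\ell_s<16h$, so that $s\asymp\log n$. Then

$$P_1\{\min(U,V)\le a_s\}\le Ce^{-c\log^2n}=o(1/n).$$

We may therefore replace $P_1$ by its conditional law given $\min(U,V)>a_s$. This changes the law of the whole design by $o(1)$ in total variation. The resulting mixture contains the $s$th ratchet with $\omega=1/2$. Since $\theta_sL_s\asymp h^{\beta-1}/\log^2n$ and $\theta_s^2N\asymp nh^{1+2\beta}$, Lemma 3 gives the first assertion.

For the second assertion, take $\theta_s=s^42^{-s}$. The first inequality in (15) gives the modulus of continuity $O\{t\log^4(1/t)\}$. Now $\theta_sL_s\asymp\log^2n$ and $\theta_s^2N\ge nh^3$, so Lemma 3 applies again. $\square$
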